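# In-Context Learning under an Arbitrary Prior: MLP Memories and the Optimal Trade-off between Depth and Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *in-context learning* (ICL) of linear regression under an *arbitrary* task prior with signal-to-noise ratio at most $S$. We ask how much context a Transformer needs to match the Bayes optimal predictor given $n$ examples. We show that one block suffices for every prior and in every dimension. Linear attention takes one gradient step, a multi-layer perceptron (MLP) looks up the result in a key-value memory, and $O((1+S)n)$ examples bring the excess risk within any fixed factor $1+\alpha$ of the Bayes excess risk. We then determine the worst-case context overhead at every depth. For $L$ blocks attending to the context examples, it is, up to constant factors,
$$\kappa_L(S)=\ell+\frac{\ell}{L}\Big(\frac{1+S}{\ell}\Big)^{1/L},\qquad \ell=\log(e+S).$$
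Three linear heads attain this overhead, and no choice of MLP, width or attention nonlinearity improves it. Finally, we show that the memory of the one-block model can be trained from prompts with a convex loss.

## 1 Introduction

Transformers pretrained on random regression problems can solve a new problem from a few demonstrations, an ability known as *in-context learning* (ICL). In experiments they come close to the Bayes optimal predictor, or to strong specialized estimators, for Gaussian priors (Garg et al., 2022), finite task pools (Raventós et al., 2023), and sparse, low-rank and mixture priors (Panwar et al., 2024).

The standard explanation is that attention implements *gradient descent* (GD) on the demonstrations (von Oswald et al., 2023; Ahn et al., 2023). For a centered Gaussian prior with bounded signal-to-noise ratio, one GD step is nearly Bayes optimal (Wu et al., 2024). Zhang et al. (2024) considered a Gaussian prior with a non-zero mean. They showed that a *linear Transformer block* (LTB) remains nearly Bayes optimal, because its linear MLP stores the mean. They left open what nonlinearities contribute, what else an MLP stores, and how many tasks pretraining requires.

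These results rest on the Gaussian posterior mean being linear in the labels. For a general prior, the Bayes predictor is a nonlinear function of the whole Gram matrix of the context, while a GD step reveals one matrix-vector product. It is therefore unclear whether GD can explain Bayesian behavior beyond special priors, however powerful the MLP is.

**Our contributions.** We settle this question for all priors with signal-to-noise ratio at most $S$ and all sub-Gaussian features. Write $\mathcal B(n)$ for the Bayes excess risk with $n$ examples.

- We show that one linear attention head followed by a softmax MLP has excess risk at most $(1+\alpha)\mathcal B(n)$ with $O(\alpha^{-2}(1+S)n)$ examples. There is no additive term and no dependence on the dimension. The shape of the prior enters only through the MLP.
- We show that $L$ blocks reduce the overhead from $1+S$ to $\kappa_L(S)$, and we prove a matching lower bound for every $L$. For large $S$, the overheads at depths $1,2,3$ are of order $S$, $(S\log S)^{1/2}$ and $(S\log^2S)^{1/3}$. The overhead reaches order $\log S$ at depth $\log S/\log\log S$, and further blocks do not reduce it.
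- We show that any memory that nearly minimizes a convex loss on prompts is nearly Bayes optimal. For an unknown pool of $K$ tasks, learning it from $T$ prompts of length $M$ costs $\tilde O((1+S)Kd/(MT))$ additional risk.

**Paper organization.** Section 2 reviews related work, and Section 3 defines the problem and the models. Sections 4, 5 and 6 treat one block, depth and training. Section 7 concludes. All proofs are in the appendices.

**Notation.** We write $\|v\|_H^2=v^\top Hv$, and $e_j$ for the standard basis vectors. For a subspace $W$, the projections onto $W$ and its complement are $P_W$ and $P_W^\perp$. For a measure $\rho$, we write $\rho(\phi)=\int\phi\,d\rho$. The constants $c,C,C_0,C_1$ depend only on the sub-Gaussian constant $\gamma$ of Assumption 3.1.

## 2 Related Works

**ICL with non-Gaussian priors.** Bai et al. (2023) and Li et al. (2025) constructed deep Transformers that run proximal gradient methods, with the MLP as the proximal map. Pathak et al. (2024) implemented the Bayes predictor for a finite task pool by evaluating every task on every example. We instead extract only $O(d)$ numbers from the context per block, and we compete with the Bayes risk of every prior.

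**Benefits of depth.** Gatmiry et al. (2024) proved depth lower bounds driven by variation in the feature covariance. The closest work in spirit is Raj and Reddy (2026). They showed that depth and MLPs help for a tree-structured prior when communication between tokens is limited and the context is infinitely long. Our trade-off arises from finite context, persists at unlimited width, and is tight over all priors.

**Regression with general priors.** Jalal et al. (2021) showed that posterior sampling is instance-optimal for compressed sensing, with error of the order of the noise level. Our benchmark $\mathcal B(n)$ can be far smaller than the noise variance. Alternating gradient and denoising steps is a well-known method. It has been analyzed for constraint sets (Oymak et al., 2018), compression codes (Beygi et al., 2019), and Lipschitz denoisers in the proportional limit (Berthier et al., 2020). Celentano et al. (2020) proved lower bounds for first-order methods in that limit, for separable priors. To our knowledge, none of these works compares a fixed number of steps with the Bayes risk of an arbitrary prior.

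**Techniques.** The functional $\Lambda$ in our proofs, and its relation to mutual information, appear in Haussler and Opper (1997). Our analysis of Gibbs measures uses the localization idea of Catoni (2007) and T. Zhang (2006). Our lower bound uses Gaussian conditioning as in Bayati and Montanari (2011). Its hard prior resembles a sparse superposition code with decaying powers (Joseph and Barron, 2014).

## 3 Preliminaries

**Model input.** A prompt consists of a query $x\in\mathbb R^d$ and $M$ examples $(x_i^\top,y_i)$, which form the rows of $Z=(X,\mathbf y)\in\mathbb R^{M\times(d+1)}$. The model predicts the label $y$ of $x$.

**Linear regression tasks with an arbitrary prior.**

**Assumption 3.1** (Distributional conditions).

- The task parameter $\tilde\beta$ has any distribution such that $\|\tilde\beta-\beta^*\|_H^2\le S\sigma^2$ almost surely, for some fixed $\beta^*$ and $S>0$.
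- The features $x,x_1,\dots,x_M$ are i.i.d. and independent of $\tilde\beta$. They satisfy $\mathbb E xx^\top=H\succ0$, and $\mathbb E\exp(\langle v,x\rangle^2/\gamma^2)\le2$ whenever $\|v\|_H=1$.
- The labels are $y_i=\langle\tilde\beta,x_i\rangle+\varepsilon_i$, and likewise for $y$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$.

The invertible linear map $(x,y)\mapsto(H^{-1/2}x,\,(y-\langle\beta^*,x\rangle)/\sigma)$ can be absorbed into the model weights. **From now on we take $H=I$, $\sigma=1$ and $\beta^*=0$.** We denote the transformed task by $\theta$ and its prior by $\pi$, which is supported on $\mathbb B=\{b:\|b\|^2\le S\}$.

**ICL risk.** The excess risk of a model and the Bayes excess risk with $n$ examples are
$$\mathcal E(f)=\mathbb E(f-y)^2-1,\qquad \mathcal B(n)=\mathbb E\big\|\theta-\mathbb E[\theta\mid (x_i,y_i)_{i\le n}]\big\|^2 .$$

**Transformer blocks.** The class $\mathcal F_{L,h}$ consists of models with $L$ blocks of $h$ heads, acting on a query state that is initialized at $x$. Each block works as follows.

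1. Each head computes a vector $w\in\mathbb R^{d+1}$ from the state and forms the scores $Zw$.
2. Each head forms weights $u\in\mathbb R^M$ and returns $Z^\top u$. The weights may depend on the state, the labels and all scores so far.
3. An MLP maps the old state and the $h$ returned vectors to a new state.

The prediction is a function of the last state. All these maps are arbitrary measurable functions, and the state has any dimension. Linear attention is the case $u=Zw/M$. Softmax attention, masks and positional biases are also covered, and $\mathcal F_{1,1}$ contains the LTB.

The one restriction is that the context features are not rewritten between blocks. Some restriction is unavoidable for a lower bound. With unrestricted MLPs on the context tokens, two blocks could compute $Z^\top Z$ and output the Bayes predictor.

**An MLP memory.** A *memory* is a probability measure $p$ on $\mathbb B$. For $g\in\mathbb R^d$ and $\lambda>0$, define
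$$\rho^p_{g,\lambda}(db)\propto e^{-\lambda\|b-g\|^2}p(db),\qquad \mathsf{Mem}_p(g,\lambda)=\int b\,\rho^p_{g,\lambda}(db).$$
If $p$ has atoms $b_1,\dots,b_K$, then
$$\mathsf{Mem}_p(g,\lambda)=\sum_{j=1}^K\mathsf{sfmx}_j\big(2\lambda\langle b_j,g\rangle-\lambda\|b_j\|^2+\log p(b_j)\big)\,b_j .$$
This is a softmax MLP of width $K$, that is, a key-value memory in the sense of Geva et al. (2021).

## 4 One Block Is Nearly Bayes Optimal for Every Prior

We consider the one-block model
$$f_p=\langle\mathsf{Mem}_p(g,\lambda),x\rangle,\qquad g=X^\top\mathbf y/M .$$
A linear head with $w=e_{d+1}$ computes $g$. In the original coordinates, $g$ is one GD step from $\beta^*$ with matrix stepsize $H^{-1}$. We also define the *memory loss*
$$\mathcal J(p)=-\frac1\lambda\,\mathbb E\log\int e^{-\lambda\|b-g\|^2}p(db).$$
It is convex in $p$ and depends only on the distribution of the prompts.

**Theorem 4.1** (One block). *Suppose that Assumption 3.1 holds. Let $\alpha\in(0,1]$, $M\ge C\alpha^{-2}(1+S)n$ and $\lambda=c\alpha M/(1+S)$. Then:*

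- *The law $p^\star$ of the posterior mean given $n$ examples satisfies $\mathcal E(f_{p^\star})\le(1+\alpha)\mathcal B(n)$.*
- *The prior itself satisfies $\mathcal E(f_\pi)\le4(1+\alpha)\mathcal B(n)$.*
- *Every memory $p$ satisfies $\mathcal E(f_p)\le(1+\alpha)\big(\mathcal B(n)+\mathcal J(p)-\inf\mathcal J\big)$.*

The proof is in Appendix B. For bounded $S$, the theorem says that compressing the context to one gradient costs only a constant factor in context length, whatever the prior. Rounding a memory to a fine net changes $\mathcal J$ arbitrarily little, so MLPs of finite width approach the first bound.

For an unbounded prior, one can apply the theorem to $\pi$ conditioned on $\mathbb B$. The first two bounds then gain the term $4\,\mathbb E[\|\theta\|^2\mathbf 1\{\theta\notin\mathbb B\}]$.

The next result shows that the nonlinearity is needed.

**Proposition 4.2** (Linear and nonlinear MLPs). *Let the features be standard Gaussian, and let $\pi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Every LTB has $\mathcal E(f)\ge(2d+1)/(M+2d+1)$. The model $f_\pi$, of width $2d$, has $\mathcal E(f_\pi)\le0.01$ once $M\ge C\log(2d)$.*

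**Comparison with prior works.** For a Gaussian measure $p$, the map $\mathsf{Mem}_p$ is affine, and $f_p$ is a GD-$\beta$ model of Zhang et al. (2024). They compare risks at the same context length, up to a constant. For Gaussian priors with bounded signal-to-noise ratio this agrees with our comparison up to constants, since $\mathcal B(n)\asymp\mathcal B(2n)$. For general priors the Bayes risk can drop abruptly, and Theorem 5.2 shows that a comparison at equal lengths can fail by an exponential factor.

## 5 Benefits of Depth

We now determine how far depth reduces the factor $1+S$. Recall that
$$\kappa_L(S)=\ell+\frac{\ell}{L}\Big(\frac{1+S}{\ell}\Big)^{1/L},\qquad\ell=\log(e+S).$$

**A deep model.** Split the context into three parts $Z_j=(X_j,\mathbf y_j)$ of $m=\lfloor M/3\rfloor$ examples each, and set
$$\mathcal L_j(b)=\tfrac1m\|\mathbf y_j-X_jb\|^2,\qquad g_j(b)=b+\tfrac1mX_j^\top(\mathbf y_j-X_jb).$$
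A linear head masked to part $j$, with $w=(-b,1)$, returns $o=Z_j^\top Z_jw/m$. The first $d$ coordinates of $o$ equal $g_j(b)-b$, and $\langle w,o\rangle=\mathcal L_j(b)$.

Fix a memory $p$ and a constant $\eta>0$. Start from $b_0=0$ and $v_0=0$. Block $k$ evaluates the three heads at $b_{k-1}$. If $k<L$, it sets
$$\lambda_k=\frac{\eta m}{1+v_{k-1}+\mathcal L_1(b_{k-1})},\qquad \rho_k=\rho^p_{g_1(b_{k-1}),\lambda_k},\qquad b_k=\rho_k(b),\qquad v_k=\rho_k(\|b-b_k\|^2).$$
The last block takes the iterate $\hat b\in\{b_0,\dots,b_{L-1}\}$ with the smallest $\mathcal L_2$ and outputs
$$f=\big\langle\mathsf{Mem}_p(g_3(\hat b),\hat\lambda),\,x\big\rangle,\qquad\hat\lambda=\frac{\eta\alpha^2m}{1+\mathcal L_2(\hat b)}.$$
This model belongs to $\mathcal F_{L,3}$, and all its blocks share one memory. Its state has dimension $O(d)$, since only the current and the best iterate need to be kept.

**Theorem 5.1** (Upper bound). *Suppose that Assumption 3.1 holds. Let $\alpha\in(0,1]$, $n\ge L\geq 1$ and $M\ge C\alpha^{-3}\kappa_L(S)\,n$. For some $\eta=\eta(\gamma)$ and some finitely supported memory, the model above, run with $\min\{L,\lceil\ell\rceil\}$ blocks, satisfies*
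$$\mathcal E(f)\le(1+\alpha)\mathcal B(n)+\alpha/n .$$

**Theorem 5.2** (Lower bound). *Fix $S\ge1$ and $L,h\ge1$. For every sufficiently large $n$, there are a dimension $d$ and a prior on $(L+1)$-sparse vectors in $\mathbb B$ such that, with standard Gaussian features:*

- *$\mathcal B(n)\le4S(L+1)2^{-n/8}$.*
- *If $M\le\kappa_L(S)\,n/1000$, then every $f\in\mathcal F_{L,h}$ has $\mathcal E(f)\ge1/10$.*

The proofs are in Appendices C and D. For fixed $\alpha$, the two theorems identify the worst-case overhead up to a constant that does not depend on $S$, $L$ or $h\ge3$. In particular, the factor $1+S$ in Theorem 4.1 is optimal. Moreover, $\kappa_L(S)$ first falls to order $\log S$ at $L=(1+o(1))\log S/\log\log S$.

We briefly explain the formula. If the current squared error is $s$, then the next gradient carries noise of variance about $s/M$ per direction. A memory lookup multiplies $s$ by about $\Delta/M$, where $\Delta$ is the entropy of the memory at the scale being resolved. The Bayes predictor extracts only $O(n\ell)$ nats from its $n$ examples, so these entropies *sum* to $O(n\ell)$ across scales. Their product is largest when they are equal, which produces the factor $\ell/L$. The hard prior places one hidden coordinate at each scale, and each block can uncover only one of them.

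## 6 Training of the MLP Memory

By Theorem 4.1, it suffices to minimize the convex loss $\mathcal J$. We keep the attention layer fixed, so $H$, $\beta^*$, $\sigma$ and $S$ are treated as known, while $\pi$ is not.

**Theorem 6.1** (Training). *Consider the setting of Theorem 4.1.*

- *Fix $K$ keys in $\mathbb B$ and let $p_0$ be uniform on them. Replace each weight by its average activation, $p_{t+1}=\mathbb E\rho^{p_t}_{g,\lambda}$. Then $\bar p=\frac1T\sum_{t<T}p_t$ satisfies $\mathcal J(\bar p)\le\mathcal J(p)+\frac{\log K}{\lambda T}$ for every $p$ on these keys.*
- *For a finite family $\mathcal P$ of memories, one can compute from $T$ independent prompts a memory $\hat p$ with $\mathbb E\mathcal J(\hat p)\le\min_{\mathcal P}\mathcal J+\frac{\log|\mathcal P|}{\lambda T}$.*
- *Let $\alpha=1$, and suppose that $\pi$ has at most $K$ atoms, with unknown locations and weights. For a suitable $\mathcal P$,*
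$$\mathbb E\,\mathcal E(f_{\hat p})\le8\mathcal B(n)+C\,\frac{(1+S)Kd\log(2MT)}{MT}.$$

The proof is in Appendix E. The first two items are classical guarantees for the Blahut–Arimoto iteration (Blahut, 1972; Csiszár and Tusnády, 1984) and the progressive mixture rule (Yang and Barron, 1999). Theorem 4.1 is what converts them into guarantees on the ICL risk.

## 7 Concluding Remarks

Gradient steps in attention, combined with a memory in the MLP, match Bayesian prediction for every prior. The cost is a factor $\kappa_L(S)$ in context length, and this cost cannot be improved in the worst case. Three questions remain.

**Size of the memory.** A general prior can require a very wide memory, and we do not claim that our procedures run in polynomial time. It would be useful to identify the priors for which a small deep MLP suffices.

**Rewriting the context.** Theorem 5.2 uses a dimension exponential in $n$ and keeps the context features fixed. We do not know whether narrow models that rewrite the features can do better.

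**End-to-end training.** We train the memory with a surrogate loss. Joint training of attention and MLP on the ICL risk remains open.

## A Notation and Two Lemmas on Memories

For a memory $p$ and $a\ge0$, define
$$\Lambda^p_\theta(a)=-\log\int e^{-a\|b-\theta\|^2}p(db),\qquad\bar\Lambda^p(a)=\mathbb E_{\theta\sim\pi}\Lambda_\theta^p(a).$$
Both are nonnegative and nondecreasing in $a$. Set $I_\theta=\Lambda_\theta^\pi(n/2)$ and $\bar I=\mathbb E I_\theta$. We will use that $\phi\mapsto\log\int e^\phi\,dp$ is convex.

**Lemma A.1.** *Every memory $p$ satisfies $\mathbb E\exp\big(\Lambda^\pi_\theta(a)-\Lambda^p_\theta(4a)\big)\le1$. In particular, $\bar\Lambda^\pi(a)\le\bar\Lambda^p(4a)$.*

*Proof.* Fix a point $z$. The inequality $\|b-\theta\|^2\le2\|b-z\|^2+2\|\theta-z\|^2$ gives $\Lambda^\pi_\theta(a)\le\Lambda^\pi_z(2a)+2a\|\theta-z\|^2$. Hence
$$\mathbb E\,e^{\Lambda^\pi_\theta(a)-4a\|\theta-z\|^2}\le e^{\Lambda^\pi_z(2a)}\,\mathbb E\,e^{-2a\|\theta-z\|^2}=1 .$$
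Integrating over $z\sim p$ proves the first claim. Jensen's inequality gives the second. ∎

**Lemma A.2.** *Let $\hat\theta\in\mathbb B$ be an estimator based on $n$ examples, and put $r_\theta=\mathbb E[\|\hat\theta-\theta\|^2\mid\theta]$. Let $p'$ be its marginal law. Let $p''$ be its law when the labels are replaced by independent $\mathcal N(0,1+S)$ variables. Then, for all $\theta\in\mathbb B$ and $a\ge0$,*
$$\Lambda^{p'}_\theta(a)\le I_\theta+ar_\theta,\qquad\Lambda^{p''}_\theta(a)\le\tfrac n2\log(1+S)+ar_\theta .$$

*Proof.* Let $P_\theta$ be the law of the $n$ examples given $\theta$. For any equivalent law $Q$, a change of measure and Jensen's inequality give
$$-\log\mathbb E_Q\,e^{-a\|\hat\theta-\theta\|^2}\le\mathrm{KL}(P_\theta\|Q)+ar_\theta .$$
First take $Q=\int P_b\,\pi(db)$. Since $\mathrm{KL}(P_\theta\|P_b)=\frac n2\|b-\theta\|^2$, convexity gives
$$\mathrm{KL}(P_\theta\|Q)=-\mathbb E_{P_\theta}\log\int\frac{dP_b}{dP_\theta}\,\pi(db)\le-\log\int e^{-\mathrm{KL}(P_\theta\|P_b)}\pi(db)=I_\theta .$$
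For the law with independent labels, the divergence is $\frac n2\big[\log(1+S)+\frac{1+\|\theta\|^2}{1+S}-1\big]\le\frac n2\log(1+S)$. ∎

## B Proofs of Theorem 4.1 and Proposition 4.2

### B.1 Proof of Theorem 4.1

**Step 1: the gradient noise.** Fix $\theta$, and write $u=b-\theta$ and $\xi=g-\theta$. Then $\langle u,\xi\rangle$ is an average of $M$ independent centered products of sub-Gaussian variables. By Lemma 2.7.7 and Proposition 2.7.1 of Vershynin (2018), there is $C_0\ge1$ such that
$$\mathbb E\,e^{t\langle u,\xi\rangle}\le e^{C_0t^2(1+S)\|u\|^2/M}\qquad\text{whenever }|t|\,\|u\|\sqrt{1+S}\le M/C_0 .$$
Take $\lambda=\alpha M/(16C_0(1+S))$. Since $\|u\|\le2\sqrt S$, the choice $t=2\lambda$ is allowed, and
$$\mathbb E\,e^{2\lambda\langle u,\xi\rangle}\le e^{\alpha\lambda\|u\|^2/4}.\tag{B.1}$$
If $M\ge128C_0\alpha^{-2}(1+S)n$, we also have $\alpha\lambda/4\ge2n$.

**Step 2: bound the risk.** Let $\rho=\rho^p_{g,\lambda}$ and $\psi(a)=\log\int e^{-a\|u\|^2+2\lambda\langle u,\xi\rangle}p(db)$. By Jensen's inequality,
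$$(1-\tfrac\alpha2)\lambda\,\|\rho(u)\|^2\le\log\rho\big(e^{(1-\alpha/2)\lambda\|u\|^2}\big)=\psi(\alpha\lambda/2)-\psi(\lambda).$$
Now take expectations over the prompt and $\theta$. Concavity of the logarithm, (B.1) and Lemma A.1 give
$$\mathbb E\psi(\alpha\lambda/2)\le-\bar\Lambda^p(\alpha\lambda/4)\le-\bar\Lambda^p(2n)\le-\bar I .$$
Define $J(p)=-\mathbb E\psi(\lambda)=\lambda\mathcal J(p)-\lambda\mathbb E\|\xi\|^2$. We have $\mathcal E(f_p)=\mathbb E\|\rho(u)\|^2$ and $(1-\alpha/2)^{-1}\le1+\alpha$. Moreover, $\psi(\lambda)$ is convex in $\xi$, and $\mathbb E[\xi\mid\theta]=0$. Therefore
$$\mathcal E(f_p)\le(1+\alpha)\frac{J(p)-\bar I}{\lambda},\qquad J(p)\le\bar\Lambda^p(\lambda).\tag{B.2}$$

**Step 3: compare with the Bayes risk.** Apply Lemma A.2 to the posterior mean, and then use Lemma A.1. This gives
$$\bar\Lambda^{p^\star}(\lambda)\le\bar I+\lambda\mathcal B(n),\qquad\bar\Lambda^\pi(\lambda)\le\bar\Lambda^{p^\star}(4\lambda)\le\bar I+4\lambda\mathcal B(n).\tag{B.3}$$
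Together with (B.2), these prove the first two claims. The third follows from $J(p)\le J(p^\star)+\lambda(\mathcal J(p)-\inf\mathcal J)$. ∎

### B.2 Proof of Proposition 4.2

An LTB outputs $\langle A(Z^\top Z),x\rangle$ for an affine map $A$. Its risk is convex in $A$ and invariant under signed permutations of the features, so we may assume that $A$ is equivariant. The $j$th coordinate of $A$ must then change sign with feature $j$ and with no other feature. This forces $A=tg$ for a scalar $t$. Since $\mathbb E\|\xi\|^2=(2d+1)/M$, the risk is $(1-t)^2+t^2(2d+1)/M$. Minimizing over $t$ proves the lower bound.

For standard Gaussian features and $n$ examples, Markov's inequality gives
$$P_\theta\Big(\frac{dP_b}{dP_\theta}\ge1\Big)\le\mathbb E_{P_\theta}\sqrt{\frac{dP_b}{dP_\theta}}=\Big(1+\frac{\|b-\theta\|^2}{4}\Big)^{-n/2}.\tag{B.4}$$
A union bound for the maximum likelihood estimator yields $\mathcal B(n)\le8d\,(3/2)^{-n/2}$. Theorem 4.1 with $\alpha=1$ completes the proof. ∎

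## C Proof of Theorem 5.1

Since $\kappa_{\lceil\ell\rceil}(S)\le\ell+e\le4\kappa_L(S)$, we may assume $L\le\lceil\ell\rceil\le2\ell$. With $C_1$ from Lemma F.1, set
$$\eta=\frac1{200C_1},\qquad N=2n\ell,\qquad B=\frac{128}{\alpha^3},\qquad t=\frac{BN}{L},\qquad\omega=\frac{\eta m}{Bn}.$$
If $C$ is large enough, then $\omega\ge10^4\kappa_L(S)$.

**Step 1: choose the memory.** Round the posterior mean to a finite subset of $\mathbb B$, so finely that its risk satisfies $\mathbb E r_\theta\le\mathcal B(n)+\alpha/(4n)$. Let $p=(p'+p'')/2$, with $p',p''$ as in Lemma A.2. Until Step 5 we fix $\theta$ and write $\Lambda=\Lambda^p_\theta$, $r=r_\theta$ and $u=b-\theta$. Lemma A.2 gives
$$\Lambda(a)\le\min\{N,\ I_\theta+\log2\}+ar.\tag{C.1}$$
Define
$$\nu_a\propto e^{-a\|u\|^2}p,\qquad\bar\lambda=\min\{n,N/r\},\qquad s_*=\frac{\eta m}{B\bar\lambda}\ge\omega .$$
Let $\rho_0=\delta_0$ and $s_k=1+\rho_k(\|u\|^2)$. Then $s_0\le1+S$ and $1\le s_k\le1+4S$.

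**Step 2: some iterate is accurate.** Consider the grid $\mathcal A=\{2^{-j}\eta m:0\le j\le\lceil\log_2(6+24S)\rceil\}$. Let $\mu$ be the uniform mixture of the point mass at $(-\theta,-1)$ and the images of $\nu_a$, $a\in\mathcal A$, under $b\mapsto(u,0)$ and $b\mapsto(u,-1)$. It has at most $20\ell$ components.

Apply Lemma F.1 to this $\mu$ and to the vectors $(x_i,\varepsilon_i)$ of the first part. The event $\mathcal G=\{\Xi+\log(20\ell)\le t\}$ has probability at least $1-80\ell e^{-t}$. The lemma applies to our model through the identities
$$\mathcal L_1(b)=(u,-1)^\top\hat\Sigma\,(u,-1),\qquad\langle u',g_1(b)-\theta\rangle=(u',0)^\top(I-\hat\Sigma)(u,-1).\tag{C.2}$$

We claim that $\min_{k<L}s_k\le s_*$ on $\mathcal G$. For $L=1$ this holds because $s_0\le1+S\le\omega$. Let $L\ge2$, and suppose to the contrary that $s_k>s_*$ for all $k<L$.

Set $F_0=0$. For $1\le k<L$, we will choose $a_k\in\mathcal A\cap(\lambda_k/4,\lambda_k/2]$ and define
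$$F_k=\mathrm{KL}(\rho_k\|\nu_{a_k})+(\lambda_k-a_k)\rho_k(\|u\|^2),\qquad\Delta_k=\Lambda(\lambda_k)-\Lambda(\lambda_k/4).$$
We show by induction that $F_k\le11BN$.

Assume the bound for $k-1$. In Lemma F.1, the image of $\rho_{k-1}$ under $b\mapsto(u,-1)$ then has $\delta\le(F_{k-1}+t)/m\le12BN/m\le1/(12C_1)$. Using this measure in both arguments gives
$$\big|\mathcal L_1(b_{k-1})-1-\|b_{k-1}-\theta\|^2\big|\le s_{k-1}/2 .$$
Since $s_{k-1}=1+v_{k-1}+\|b_{k-1}-\theta\|^2$, it follows that
$$\frac{\eta m}{3s_{k-1}}\le\lambda_k\le\frac{2\eta m}{s_{k-1}}\le2B\bar\lambda .\tag{C.3}$$
In particular, $a_k$ exists, and (C.1) gives $\Delta_k\le\Lambda(\lambda_k)\le3BN$.

Next, replace the first argument by the image of an arbitrary $\rho\ll p$ under $b\mapsto(u,0)$. With $\xi=g_1(b_{k-1})-\theta$, Lemma F.1 and (C.2) give
$$\langle\rho(u),\xi\rangle^2\le\frac{2C_1s_{k-1}}m\,\rho(\|u\|^2)\big(\mathrm{KL}(\rho\|\nu_{a_k})+F_{k-1}+2t\big).$$
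By (C.3), the prefactor is at most $1/(50\lambda_k)$. Lemma F.2 with $\tau=1/5$ now yields
$$F_k\le\tfrac32\Delta_k+\tfrac12F_{k-1}+t\le11BN,\tag{C.4}$$
which completes the induction.

Since $s_k>2$, we obtain from (C.3) that
$$s_k\le2\rho_k(\|u\|^2)\le\frac{4F_k}{\lambda_k}\le\frac{12F_k}{\eta m}\,s_{k-1}\le\frac{264\ell}{\omega}\,s_{k-1}\le\frac{s_{k-1}}{24}.\tag{C.5}$$
Hence $\lambda_{k+1}\ge4\lambda_k$ by (C.3), and the intervals $(\lambda_k/4,\lambda_k]$ are disjoint. Thus $\sum_k\Delta_k\le\Lambda(\lambda_{L-1})\le3BN$. Summing the first inequality in (C.4) gives
$$\sum_{k=1}^{L-1}F_k\le3\sum_{k=1}^{L-1}\Delta_k+2Lt\le11BN .$$
We multiply the bounds $s_k/s_{k-1}\le12F_k/(\eta m)$ from (C.5) and apply the AM–GM inequality. Using $L-1\ge L/2$ and $L\le2^L$, we get
$$s_{L-1}\le(1+S)\Big(\frac{264\ell}{(L-1)\omega}\Big)^{L-1}\le\omega\cdot\frac{1+S}{\ell}\Big(\frac{1056\,\ell}{L\omega}\Big)^L\le\omega\le s_* .$$
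This contradiction proves the claim.

**Step 3: validation.** The iterates are independent of the second part. By Bernstein's inequality, with probability at least $1-2Le^{-cm}$, every ratio $\mathcal L_2(b_k)/(1+\|b_k-\theta\|^2)$ lies in $[1/2,3/2]$. On this event and $\mathcal G$, we have $1+\mathcal L_2(\hat b)\le2s_*$, and so
$$\frac{64\bar\lambda}{\alpha}\le\hat\lambda\le\frac{2\eta\alpha^2m}{1+\|\hat b-\theta\|^2}.\tag{C.6}$$

**Step 4: the last block.** Condition on the first two parts, and assume (C.6). Let $\tau=\alpha/5$ and $a=\tau\hat\lambda$. Apply Lemma F.1 to the third part, with $\mu$ the equal mixture of the point mass at $(\hat b-\theta,-1)$ and the image of $\nu_a$ under $b\mapsto(u,0)$. Call the resulting variable $\Xi'$.

On the event $\mathcal G'=\{\Xi'+\log2\le m\}$, the computation of Step 2 and (C.6) verify the hypothesis of Lemma F.2 with $A=2(\Xi'+\log2)$. We have $2\tau\mathbb EA\le2$ and $(1+\tau)/(1-\tau)^2\le1+7\alpha/8$. Hence $b_{\rm out}=\mathsf{Mem}_p(g_3(\hat b),\hat\lambda)$ satisfies
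$$\mathbb E\big[\|b_{\rm out}-\theta\|^2\mathbf 1_{\mathcal G'}\big]\le\Big(1+\frac{7\alpha}8\Big)\frac{\Lambda(\hat\lambda)-\Lambda(\tau\hat\lambda)+2}{\hat\lambda}.\tag{C.7}$$
We bound the last fraction with (C.1) and (C.6), in two cases.

- If $\bar\lambda=N/r$, it is at most $r+2N/\hat\lambda\le(1+\alpha/32)r$.
- If $\bar\lambda=n$, then $\tau\hat\lambda\ge2n$. The fraction is at most $r+\alpha(\chi_\theta+3)/(64n)$, where $\chi_\theta=(I_\theta-\Lambda(2n))_+$.

In both cases, (C.7) is at most $(1+\alpha)r+\alpha(\chi_\theta+3)/(32n)$.

**Step 5: combine.** Since $L\le\min\{n,2\ell\}$, we have $t\ge B\ell+Bn/2$. For large $C$, the failure events of Steps 2–4 therefore have total probability at most $92\ell\,e^{-B\ell-Bn/2}$. The squared error never exceeds $4S\le4e^\ell$, so they contribute at most $e^{-Bn/2}\le\alpha/(64n)$. Lemma A.1 gives $\mathbb E\chi_\theta\le1$. Averaging over $\theta$, we conclude that
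$$\mathcal E(f)\le(1+\alpha)\Big(\mathcal B(n)+\frac{\alpha}{4n}\Big)+\frac\alpha{8n}+\frac\alpha{64n}\le(1+\alpha)\mathcal B(n)+\frac\alpha n.\qquad∎$$

## D Proof of Theorem 5.2

A model can give zero weight to extra examples, so we may take $M=\lfloor\kappa_L(S)n/1000\rfloor$. Throughout, $S,L,h$ are fixed and $n\to\infty$. The $o(1)$ and $O_P$ terms are uniform over models, and in Lemma D.1 also over $x$, $\theta'$, $A$ and $d$.

### D.1 A hidden coordinate looks like noise

Fix the query $x$ and $k\le L$. We identify each vector $w$ of the model with its first $d$ coordinates, and we let $W=W_k$ be the span of those used in the first $k$ blocks.

The *transcript* consists of $\mathbf y$ and all products $Xw$ and $X^\top u$ of these blocks. At the end we append further products $X^\top u$, so that the span $U$ of all the vectors $u$ contains $\mathbf y$ and $XW$ and has dimension exactly $r=2hL+1$. We also write $U$ for the matrix of its Gram–Schmidt basis. The transcript determines the state after block $k$, and hence $W_{k+1}$.

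Let $\theta'\in\mathbb B$, and let $\mathcal I$ be a set of $D$ coordinates outside its support, where $\log D\asymp n$. Fix $E>0$ and $V\ge E+1$. We compare the following laws of the transcript:

- $Q$, for the task $\theta'$ with noise variance $V$;
- $Q^j$, $j\in\mathcal I$, for the task $\theta'+\sqrt E\,e_j$ with noise variance $V-E$.

**Lemma D.1.** *Fix $A\subseteq\mathcal I$. With $Q$-probability $1-o(1)$, the following holds. If*
$$\frac{MV}{V+\|P_W^\perp\theta'\|^2}\le\frac14\log D,\tag{D.1}$$
*then every set $\mathcal T$ with $|\mathcal T|\le hLM^4$ satisfies*
$$\frac1D\sum_{j\in A\setminus\mathcal T}\frac{dQ^j}{dQ}\ge\frac{|A|}D-o(1).$$

*Proof.* We use the Gaussian conditioning property (Bayati and Montanari, 2011). Suppose that $G$ has independent standard Gaussian entries, and that products $Gw$ and $G^\top u$ are observed adaptively, with spans $W$ and $U$. Given the observations, $P_U^\perp GP_W^\perp$ is distributed as $P_U^\perp G'P_W^\perp$, where $G'$ is an independent copy of $G$.

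**Step 1: the likelihood.** Let $\varphi_v$ be the density of $\mathcal N(0,vI_r)$. As a reference law, take $\mathbf y\sim\mathcal N(0,I)$ independent of $X$. For a task $\theta$ and noise variance $v$, the data have density $v^{-M/2}\exp\big(\|\mathbf y\|^2/2-\|\mathbf y-X\theta\|^2/(2v)\big)$ with respect to it.

Condition on the transcript under the reference law. The vector $U^\top(\mathbf y-X\theta)$ is known. The remainder $P_U^\perp(\mathbf y-X\theta)=-P_U^\perp XP_W^\perp\theta$ is centered Gaussian with covariance $\|P_W^\perp\theta\|^2P_U^\perp$. So, up to a factor free of $(\theta,v)$, the transcript has density
$$\varphi_v\big(U^\top(\mathbf y-X\theta)\big)\,\big(v+\|P_W^\perp\theta\|^2\big)^{-(M-r)/2}.$$

Call $j$ *touched* by $W$ if $\|P_We_j\|>M^{-2}$. At most $hLM^4$ coordinates are touched. For an untouched $j\in\mathcal I$, we have $\|P_W^\perp(\theta'+\sqrt Ee_j)\|^2=\|P_W^\perp\theta'\|^2+E+O(M^{-2})$. With $z=U^\top(\mathbf y-X\theta')$, this gives
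$$\frac{dQ^j}{dQ}=\big(1+O(1/M)\big)\frac{\varphi_{V-E}(z-\sqrt E\,U^\top Xe_j)}{\varphi_V(z)}.\tag{D.2}$$

**Step 2: the transcript under $Q$.** Write $\mathbf y=X\theta'+\sqrt V\boldsymbol\varepsilon$ and $G=(X,\boldsymbol\varepsilon)$. The transcript is equivalent to the products of $G$ with $(\theta',\sqrt V)$ and with the vectors $(w,0)$, together with the products $G^\top u$. Orthonormalize the right vectors in order, obtaining the columns $\tilde w_j$ of a matrix $\tilde W$. There are at most $r$ of them.

When $\tilde w_j$ is queried, let $\zeta_j$ be the component of $G\tilde w_j$ orthogonal to the earlier $u_i$. It is conditionally standard Gaussian on that subspace. Likewise, the component of $G^\top u_i$ orthogonal to the earlier $\tilde w_j$ is conditionally standard Gaussian.

Complete each of these vectors with independent Gaussians in its at most $r$ missing directions. This changes it by $O_P(1)$. The completed vectors are independent and standard Gaussian. Those of the first kind form the columns of a matrix $\Theta$, and those of the second kind form the rows of $\Gamma\in\mathbb R^{r\times(d+1)}$.

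The inner product $\langle u_i,\zeta_j\rangle$ equals $u_i^\top G\tilde w_j$ if $\tilde w_j$ precedes $u_i$, and it is zero otherwise. Therefore
$$\|U^\top G-\Gamma-U^\top\Theta\tilde W^\top\|_F=O_P(1),\qquad\|\Theta\|_{\rm op}\le\sqrt M+O_P(1).\tag{D.3}$$
The span of $\tilde W$ is the orthogonal sum of $W\times\{0\}$ and the line through $(P_W^\perp\theta',\sqrt V)$. Hence $\|\tilde W^\top e_{d+1}\|^2=V/(V+\|P_W^\perp\theta'\|^2)$. Under (D.1), the last column in (D.3) gives $\|U^\top\boldsymbol\varepsilon\|\le\frac12\sqrt{\log D}+O_P(1)$. Since $z=\sqrt V\,U^\top\boldsymbol\varepsilon$, outside an event of probability $o(1)$ we obtain
$$\varphi_V(z)\ge(2\pi V)^{-r/2}D^{-1/4}.\tag{D.4}$$

**Step 3: average over $j$.** For fixed $z'$, we have $\mathbb E\varphi_{V-E}(z'-\sqrt E\,\Gamma e_j)=\varphi_V(z')$. By Fourier inversion and the independence of the columns of $\Gamma$,
$$\mathbb E\sup_{z'}\Big|\frac1D\sum_{j\in A}\big[\varphi_{V-E}(z'-\sqrt E\,\Gamma e_j)-\varphi_V(z')\big]\Big|\le\frac{D^{-1/2}}{(2\pi)^r}\int_{\mathbb R^r}e^{-(V-E)\|t\|^2/2}dt=O(D^{-1/2}).$$
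The function $\varphi_{V-E}$ is bounded and Lipschitz. By (D.3) and Cauchy–Schwarz, replacing $\Gamma e_j$ with $U^\top Xe_j$ changes the average by $O_P(\sqrt{M/D})$. Deleting $\mathcal T$ and the touched coordinates changes it by $O(M^4/D)$. Since $M=O(\log D)$, all three errors are $o_P(D^{-1/4})$. The lemma follows from (D.2) and (D.4). ∎

### D.2 The hard prior

Given numbers $q_0,\dots,q_K\ge2$, define
$$V_k=\prod_{j=k}^Kq_j,\qquad V_{K+1}=1,\qquad E_k=V_k-V_{k+1},\qquad D_k=\lfloor q_k^{n/8}\rfloor .$$
Let $J_0,\dots,J_K$ be independent and uniform on disjoint coordinate sets $\mathcal I_k$ of sizes $D_k$. The task is
$$\theta=\sum_{k=0}^K\sqrt{E_k}\,e_{J_k},\qquad\|\theta\|^2=V_0-1 .$$
We write $\theta_{<k}$ for the sum of its first $k$ terms. Below we take $K=0$ or $K=L$, with $V_0\le1+S$.

**Step 1: the Bayes risk.** Suppose that another task $b$ in the support first differs from $\theta$ in term $k$. Then $\|b-\theta\|^2\ge2E_k\ge V_k$. Since $1+V_k/4\ge\sqrt{V_k}$, the bound (B.4) is at most $V_k^{-n/4}$. There are at most $V_k^{n/8}$ such tasks. Maximum likelihood therefore errs with probability at most $(K+1)2^{-n/8}$, which proves the first claim.

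For the second claim, put $R=((1+S)/\ell)^{1/L}$, so that $\kappa_L(S)=\ell+\ell R/L$.

**Step 2: the case $R<8L$.** Take $K=0$ and $q_0=1+S$. Since $S\ge1$, we have $\kappa_L(S)\le9\ell\le18\log(1+S)$. So $M\le\frac14\log D_0$ for large $n$. Thus (D.1) holds for the transcript of all $L$ blocks, with $\theta'=0$, $V=V_0$, $E=E_0$ and $\mathcal I=\mathcal I_0$.

**Step 3: the case $R\ge8L$.** Take $K=L$, $q=R/2\ge4$ and
$$q_0=\dots=q_{L-2}=q,\qquad q_{L-1}=q\log q,\qquad q_L=2 .$$
Then $V_0=2q^L\log q\le R^L\ell=1+S$. Also,
$$L\log R\ge\max\{\log8,\ \ell-1-\log\ell\}\ge\ell/4 .$$
Since $\log q\ge\frac12\log R$, this gives $q\log q\ge\ell R/(16L)\ge\kappa_L(S)/18$. Hence $M\le0.018\,nq\log q$. For $1\le k\le L$ we have $q_{k-1}\log q_k\ge(\log2)\,q\log q$. Therefore, for large $n$,
$$M/q_{k-1}\le0.22\log D_k.\tag{D.5}$$

Let $Q_k$ be the experiment in which the context is generated by $\theta_{<k}$ with noise variance $V_k$. The true experiment is $Q_{L+1}$. We show by induction on $k=1,\dots,L$ that
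$$Q_k\big(J_{k-1}\text{ is touched by }W_k\big)=o(1).\tag{D.6}$$
For $k=1$, the space $W_1$ depends only on $x$, so the probability is at most $hLM^4/D_0$.

Assume (D.6) for $k$. If $J_{k-1}$ is untouched, then
$$\|P_{W_k}^\perp\theta_{<k}\|\ge\langle P_{W_k}^\perp\theta_{<k},e_{J_{k-1}}\rangle\ge\sqrt{E_{k-1}}-\sqrt SM^{-2}.$$
Take $\theta'=\theta_{<k}$, $V=V_k$, $E=E_k$ and $\mathcal I=\mathcal I_k$. The left side of (D.1) is then at most $(1+o(1))M/q_{k-1}$. By (D.5), condition (D.1) holds with $Q_k$-probability $1-o(1)$.

If $k<L$, apply Lemma D.1 given $(x,\theta_{<k})$. Take $A=\mathcal I_k$, and let $\mathcal T$ be the set of coordinates touched by $W_{k+1}$. Given $(x,\theta_{<k})$, the law of the transcript under $Q_{k+1}$ is the uniform mixture of the laws $Q^j$. Hence
$$Q_{k+1}(J_k\notin\mathcal T)=\mathbb E_{Q_k}\Big[\frac1{D_k}\sum_{j\in\mathcal I_k\setminus\mathcal T}\frac{dQ^j}{dQ}\Big]\ge1-o(1).$$
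This completes the induction.

**Step 4: the prediction error.** In both cases, (D.1) holds with $Q$-probability $1-o(1)$ for the transcript of all $L$ blocks, with $\theta'=\theta_{<K}$, $V=V_K$, $E=E_K\ge1$ and $\mathcal I=\mathcal I_K$.

Let $A_\pm=\{j\in\mathcal I_K:\pm\langle x,e_j\rangle\ge1\}$. By the law of large numbers, both sets have at least $0.15D_K$ elements with probability $1-o(1)$. Put $A=A_+$ if $f\le\langle\theta',x\rangle$, and $A=A_-$ otherwise. Then $|f-\langle\theta,x\rangle|\ge1$ whenever $J_K\in A$. Applying Lemma D.1 to both $A_+$ and $A_-$, given $(x,\theta')$, we obtain
$$\mathcal E(f)\ge\mathbb P(J_K\in A)=\mathbb E_Q\Big[\frac1{D_K}\sum_{j\in A}\frac{dQ^j}{dQ}\Big]\ge0.15-o(1).\qquad∎$$

## E Proof of Theorem 6.1

**Step 1: infinitely many tasks.** Let $p^+=\mathbb E\rho^p_{g,\lambda}$. By joint convexity of the KL divergence,
$$\mathrm{KL}(p^+\|p_{t+1})\le\mathbb E\,\mathrm{KL}(\rho^p_{g,\lambda}\|\rho^{p_t}_{g,\lambda})=\mathrm{KL}(p^+\|p_t)-\mathrm{KL}(p^+\|p)+\lambda\mathcal J(p)-\lambda\mathcal J(p_t).$$
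Sum over $t<T$. The first claim follows from $\mathrm{KL}(p^+\|p_0)\le\log K$ and the convexity of $\mathcal J$.

**Step 2: finitely many tasks.** Let $g^{(t)}$ be the GD step of prompt $t$, and let $G_t(p)=\int e^{-\lambda\|b-g^{(t)}\|^2}p(db)$. Let $\hat p_t$ be the mixture of the $p\in\mathcal P$ with weights proportional to $\prod_{s<t}G_s(p)$, and put $\hat p=\frac1T\sum_{t\le T}\hat p_t$. Since $G_t$ is linear, the product telescopes:
$$\prod_{t\le T}G_t(\hat p_t)=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\prod_{t\le T}G_t(p).$$
Keep one term on the right, and take logarithms and expectations. Since $\hat p_t$ is independent of $g^{(t)}$, we get $\lambda\sum_t\mathbb E\mathcal J(\hat p_t)\le\lambda T\mathcal J(p)+\log|\mathcal P|$. Convexity gives the second claim.

**Step 3: an unknown task pool.** Take a net of $\mathbb B$ with radius $1/(4\lambda T\sqrt S)$ and at most $(1+8\lambda TS)^d\le(1+MT)^d$ points. Let $\mathcal P$ consist of the memories on $K$ net points whose weights are proportional to nonnegative integers with sum at most $K(T+1)$. Then
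$$\log|\mathcal P|\le Kd\log(1+MT)+K\log(e(T+2)).$$
Move each atom of $\pi$ to the net, and give it weight proportional to $\lceil KT\pi_j\rceil$, where $\pi_j$ is its original weight. Each $\lambda\|b-\theta\|^2$ changes by at most $1/T$, and each weight shrinks by a factor of at most $1+1/T$. The resulting $p\in\mathcal P$ has $J(p)\le\bar\Lambda^p(\lambda)\le\bar\Lambda^\pi(\lambda)+2/T$. By Step 2, (B.2) and (B.3),
$$\mathbb E\,\mathcal E(f_{\hat p})\le8\mathcal B(n)+\frac{2(2+\log|\mathcal P|)}{\lambda T}.\qquad∎$$

## F Technical Lemmas

**Lemma F.1** (Restricted isometry for distributions). *Let $\hat\Sigma$ be the empirical second moment matrix of $m$ independent copies of $(x,\varepsilon)$. Let $\mu$ be a fixed, finitely supported probability measure on $\mathbb R^{d+1}$. There are a constant $C_1\ge1$ and a random variable $\Xi\ge0$ with $\mathbb Ee^\Xi\le4$ such that, simultaneously for all $\rho,\rho'\ll\mu$,*
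$$\big(\rho(v)^\top(\hat\Sigma-I)\rho'(v)\big)^2\le C_1\,\rho(\|v\|^2)\,\rho'(\|v\|^2)\,(\delta+\delta'+\delta\delta'),$$
*where $\delta=(\mathrm{KL}(\rho\|\mu)+\Xi)/m$ and $\delta'=(\mathrm{KL}(\rho'\|\mu)+\Xi)/m$.*

*Proof.* Let $Y(v,v')=v^\top(\hat\Sigma-I)v'/(\|v\|\|v'\|)$, with $Y=0$ if either vector vanishes. Let $\Phi=\min\{Y^2,|Y|\}$. For fixed $v,v'$, Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) gives $\mathbb P(m\Phi>t)\le2e^{-3ct}$ for some $c>0$. Hence $\mathbb Ee^{cm\Phi}\le2$. Define
$$\Xi=\log\Big(\iint e^{cm\Phi(v,v')}\mu(dv)\mu(dv')+\int e^{cm\Phi(v,v)}\mu(dv)\Big).$$
The Donsker–Varadhan inequality $\rho(\phi)\le\mathrm{KL}(\rho\|\mu)+\log\mu(e^\phi)$ yields
$$(\rho\otimes\rho')(\Phi)\le\frac{\delta+\delta'}c,\qquad\rho(\Phi(v,v))\le\frac\delta c,\qquad\rho'(\Phi(v,v))\le\frac{\delta'}c .$$
Since $\hat\Sigma\succeq0$, we have $|Y(v,v')|\le1+\sqrt{(1+Y(v,v))(1+Y(v',v'))}$. Also $|Y|\le1+\Phi$. Treating the cases $|Y(v,v')|\le1$ and $|Y(v,v')|>1$ separately, we find
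$$Y(v,v')^2\le10\Phi(v,v')+4\Phi(v,v)+4\Phi(v',v')+2\Phi(v,v)\Phi(v',v').$$
So $(\rho\otimes\rho')(Y^2)\le C_1(\delta+\delta'+\delta\delta')$. The lemma follows by applying Cauchy–Schwarz to $(\rho\otimes\rho')(\|v\|\|v'\|Y)$. ∎

**Lemma F.2** (One memory lookup). *Use the notation $u,\nu_a,\Lambda$ of Appendix C. Let $0<a\le\lambda/2$, $\tau\in(0,1)$, $A\ge0$ and $g=\theta+\xi$. Suppose that every $\rho\ll p$ satisfies*
$$\langle\rho(u),\xi\rangle^2\le\frac{\tau^2}{2\lambda}\,\rho(\|u\|^2)\big(\mathrm{KL}(\rho\|\nu_a)+A\big).$$
*Then $F(\rho)=\mathrm{KL}(\rho\|\nu_a)+(\lambda-a)\rho(\|u\|^2)$ satisfies*
$$(1-\tau)F(\rho^p_{g,\lambda})\le(1+\tau)\big(\Lambda(\lambda)-\Lambda(a)\big)+2\tau A .$$

*Proof.* By the AM–GM inequality and $\lambda-a\ge\lambda/2$, the hypothesis gives $2\lambda|\langle\rho(u),\xi\rangle|\le\tau(F(\rho)+A)$ for every $\rho\ll p$. The functional $F(\rho)-2\lambda\langle\rho(u),\xi\rangle$ differs from $\mathrm{KL}(\rho\|\rho^p_{g,\lambda})$ by a constant, so $\rho^p_{g,\lambda}$ minimizes it. Comparing with $\rho=\nu_\lambda$ gives
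$$(1-\tau)F(\rho^p_{g,\lambda})-\tau A\le(1+\tau)F(\nu_\lambda)+\tau A .$$
Finally, $F(\nu_\lambda)=\Lambda(\lambda)-\Lambda(a)$. ∎
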